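# TESTING SPARSE MULTIVARIATE POLYNOMIALS OVER GF(2): LOWER BOUNDS BEYOND t + 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tester for $t$-sparsity queries a function $f:\{0,1\}^n\to\{0,1\}$ and decides whether $f$ has at most $t$ monomials over $GF(2)$ or is $\epsilon$-far from every such function. Earlier lower bounds are of the order of $t+1/\epsilon$, up to logarithmic factors. It is shown that the complexity can be polynomially larger. Let $\epsilon=t^{-\beta}$, with $\beta$ fixed, and let $n\ge10\log_2^2t$. For $0.733\le\beta\le2.15$, every adaptive tester needs $(t/\epsilon^2)^{0.4056\ldots-o(1)}$ queries. For testers with one-sided error, the lower bound of Roth and Benedek on approximation is shown to hold, with the same exponent, for every $\beta>0$. A matching one-sided tester is presented for $\beta\ge1.881$. It makes $O(1/\epsilon)+n^{O(1)}(t/\epsilon)^{0.6942\ldots}$ queries, which determines the one-sided exponent in that range when $n=t^{o(1)}$. An $\Omega(\sqrt t/\epsilon)$ lower bound is also obtained for testing $t$-term DNF when $\epsilon\le t^{-2}$.

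**Key words.** Property testing; sparse polynomials; query complexity; approximation of Boolean functions.

**AMS subject classifications.** 68Q17, 68Q32, 68W20.

## I. INTRODUCTION

Every function $f:\{0,1\}^n\to\{0,1\}$ is, in a unique way, a sum over $GF(2)$ of monomials $x^M=\prod_{i\in M}x_i$. We denote their number by $\|f\|$ and call $f$ *$t$-sparse* if $\|f\|\le t$. Two functions are *$\epsilon$-far* if they differ on at least a fraction $\epsilon$ of the points.

A *tester* is a randomized algorithm which asks for values of an arbitrary function $f$, possibly adaptively. With probability at least $2/3$, it must accept if $f$ is $t$-sparse, and reject if $f$ is $\epsilon$-far from all $t$-sparse functions. It is *one-sided* if it never rejects a $t$-sparse function. Let $Q_2(n,t,\epsilon)$ be the least number of queries of a tester, and $Q_1(n,t,\epsilon)\ge Q_2(n,t,\epsilon)$ that of a one-sided tester. The question addressed here is whether the costs due to $t$ and to $\epsilon$ merely add: do about $t+1/\epsilon$ queries suffice?

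The first tester whose complexity is independent of $n$ was given by Diakonikolas et al. [9], and improvements followed in [3][8][10]. Writing $\epsilon=t^{-\beta}$, Bshouty [4] obtained a polynomial-time tester with $\tilde O(t/\epsilon)$ queries for $\beta>3.404$. Bshouty and Haddad [6] recently obtained $O(1/\epsilon)$ queries for $\beta>8.422$. The lower bounds recorded in [4] are $\Omega(1/\epsilon)$ [5] and $\Omega(t\log t)$ [2][13]. We know of no earlier lower bound polynomially larger than their sum.

For the related task of *approximating* a function promised to be $t$-sparse, the two parameters do interact. Roth and Benedek [12] proved that deterministic approximation requires about $(t/\epsilon)^{\gamma}$ values, where $\gamma\ge0.694$ over a wide range. Their argument hides a small set of points whose indicator has few monomials. It does not apply to testing as it stands, since a tester need not find these points.

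In Section III we show that a tester must at least *count* such hidden objects, and must do so very accurately. This gives
$$Q_2(n,t,\epsilon)\ \ge\ (t/\epsilon^2)^{0.4056\ldots-o(1)}\qquad(0.733\le\beta\le2.15,\quad n\ge10\log_2^2t).$$
The bound is polynomially larger than $t+1/\epsilon$ throughout this range. At $\epsilon=1/t$, for instance, it is $t^{1.217}$. The main step is to show that the distance from $t$-sparsity grows in proportion to the excess number of hidden objects, even when that excess is only the square root of their number. The counting argument also yields a bound for $t$-term DNF.

In Section IV we prove that the whole exponent curve of [12] is a lower bound for one-sided testing, when $n\ge\log_2(t/\epsilon)$. Hence $Q_1$ is polynomially larger than $t+1/\epsilon$ for every fixed $0<\beta\le2.27$.

In Section V we present a one-sided tester for $\beta\ge1.881$ which is optimal up to a factor $n^{O(1)}t^{o(1)}$. Consequently, for $10\log_2^2t\le n\le t^{o(1)}$, the complexity of one-sided testing becomes $(1/\epsilon)^{1+o(1)}$ exactly at $\beta=2.2705\ldots$. The corresponding two-sided threshold lies between $2.15$ and $2.271$. We do not determine the two-sided exponent below that threshold.

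## II. BACKGROUND AND BASIC RESULTS

Logarithms are to base 2. Unless stated otherwise, $\epsilon=t^{-\beta}$ with $\beta>0$ fixed and $t$ sufficiently large, and $K\triangleq\log(t/\epsilon)$. A point of $\{0,1\}^n$ is identified with its set of ones, and a function with the set on which it equals 1. The product measure in which each variable is 1 with probability $p$ is denoted by $\mu_p$, and $\mu\triangleq\mu_{1/2}$.

As in [12], $V(m,j)\triangleq\sum_{i\le j}\binom mi$, and $H$ is the binary entropy function on $[0,\frac12]$, extended by the value 1 on $[\frac12,1]$. Adding dummy variables does not change the distance from $t$-sparsity (or from $t$-term DNF), because they can be fixed in the best way. Lower bounds therefore extend to larger $n$.

For disjoint sets $P$ and $Z$, the *term*
$$x^P\prod_{i\in Z}(1+x_i) \tag{1}$$
has $2^{|Z|}$ monomials. On a given set of $m$ variables there are $\binom mr$ terms with $|Z|=r$ and $|P|=m-r$. Each has measure $2^{-m}$, and a point satisfies at most one of them.

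The next lemma is a form of the usual lower bound for estimating an average (cf. [7]). Let $u$ be a large integer and put
$$d=4u,\qquad\Delta=\lceil10\sqrt u\,\rceil,\qquad\pi_0=\frac{u-\Delta}{d},\qquad\pi_1=\frac{u+2\Delta}{d}.$$
In *experiment $b$*, each of $d$ slots is independently *active* with probability $\pi_b$. An active slot holds one of $R$ candidates, chosen uniformly. A *guess* names at most one candidate for each slot, and is told which of the named candidates are right.

**Lemma 2.1.** *(i) With probability at least $0.99$, at most $u$ slots are active in experiment 0. With probability at least $0.99$, at least $u+\Delta$ are active in experiment 1.*

*(ii) An adaptive algorithm whose acceptance probabilities in the two experiments differ by at least $0.1$ makes $\Omega(R)$ guesses.*

**Proof.** The number of active slots has variance at most $u$, so (i) follows from Chebyshev's inequality.

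For (ii), assume that at most $R/2$ guesses are made. Given the past, the slots remain independent. Suppose that $k$ candidates have been excluded in a slot and none has been confirmed. A new candidate is then right with probability $p_b=\pi_b/(R-k\pi_b)$. Here $p_b=\Theta(1/R)$ and $|p_1-p_0|=O(1/(R\sqrt u))$. The slot thus contributes at most
$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}=O\Big(\frac1{uR}\Big)$$
to the Kullback–Leibler divergence of the answers, and a whole guess contributes $O(1/R)$. The chain rule and Pinsker's inequality complete the proof. □

## III. LOWER BOUNDS FOR TWO-SIDED TESTERS

Let $\psi=1.3247\ldots$ be the real root of $\psi^3=\psi+1$, so that $\log\psi=0.40568\ldots$.

**Theorem 3.1.** *For fixed $0.733\le\beta\le2.15$, $\epsilon=t^{-\beta}$ and $n\ge10\log^2t$,*
$$Q_2(n,t,\epsilon)=\Omega\left(\frac{(t/\epsilon^2)^{\log\psi}}{\sqrt{\log t}}\right).$$

In this range, $(1+2\beta)\log\psi>\max(1,\beta)$. The DNF counterpart reads as follows.

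**Theorem 3.2.** *For all sufficiently large $t$, all $\epsilon\le t^{-2}$ and $n\ge\log(t/\epsilon)$, every tester for $t$-term DNF makes $\Omega(\sqrt t/\epsilon)$ queries.*

We begin with the construction for Theorem 3.1. Let $\delta=\psi^{-3}=0.4301\ldots$. Then $1-\delta=\psi^{-2}$, and therefore $H(\delta)=(2+\delta)\log\psi$. Set
$$m=\left\lfloor\frac{\log(t/\epsilon^2)}{2+\delta}\right\rfloor-10,\qquad r=\lfloor\delta m\rfloor,\qquad u=\lfloor t/2^r\rfloor,\qquad R=\binom mr ,$$
and let $d$ and $\Delta$ be as in Section II. The range of $\beta$ gives $t^{1.01}\le2^m\le t^{2.2}$ and $u\ge t^{0.06}$. Since $2m+r\le\log(t/\epsilon^2)-20$, we have
$$\Delta\,2^{-m}\ \ge\ 1000\,\epsilon . \tag{2}$$
By Stirling's formula, $R$ is of the order stated in the theorem.

The slots are placed on almost disjoint sets of variables, using the design of Nisan and Wigderson [11]. Take a prime $q$ with $m\le q\le2m$, and index $mq\le10\log^2t$ variables by $\{0,\ldots,m-1\}\times GF(q)$. Let
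$$j=\lceil\log d/\log q\rceil=O(m/\log m),$$
and let $W_1,\ldots,W_d$ be the graphs of distinct polynomials of degree less than $j$. Then $|W_i|=m$, and any two of these sets share fewer than $j$ variables.

The candidates for slot $i$ are the $R$ terms (1) with $P\cup Z=W_i$ and $|Z|=r$. The term held by an active slot is denoted by $A_i$, and its two sets by $P_i$ and $Z_i$. Let $f$ be the sum of the $A_i$ over the active slots.

**Lemma 3.1.** *If at least $u+\Delta$ slots are active, then $f$ is $\epsilon$-far from every $t$-sparse function.*

**Proof.** Let $g$ be $t$-sparse. Say that a point $x$ is *near* an active slot $i$ if at most $j$ variables of $P_i$ are zero in $x$. Given a point $z$, call an active slot $i$ *clean* if

(a) $z$ is not near $i$; and

(b) $g(x)=f(x)$ at every $x$ which is near $i$ and agrees with $z$ outside $W_i$.

We first show that at most $u$ slots are clean, whatever $z$ is.

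For a clean slot $i$, use (a) to choose a set $I_i\subseteq P_i$ of $j$ variables which are zero in $z$. Assign the values of $z$ outside $W_i$, and assign 1 to $P_i\setminus I_i$. By (b), $f$ and $g$ restrict to the same polynomial in the variables $I_i\cup Z_i$.

For each $D\subseteq Z_i$, the restriction of $A_i$ contains the monomial $x^{I_i\cup D}$. No other term can cancel it, since no other $W_{i'}$ contains $I_i$. Hence $g$ has a monomial $x^M$ with
$$M\cap(I_i\cup Z_i)=I_i\cup D,\qquad M\setminus W_i\subseteq z . \tag{3}$$
These $2^r$ monomials are distinct. Suppose that one of them also satisfies (3) for another clean slot $i'$. Then $I_i\subseteq M\setminus z\subseteq W_{i'}$, which is impossible. Each clean slot thus accounts for $2^r$ monomials of its own, and the claim follows.

So at least $\Delta$ active slots are not clean. Let $k(x)$ be the number of active slots near $x$, and choose $z$ uniformly. A union bound over the assignments to $W_i$ shows that (b) fails with probability at most $2^m\mu\{x\text{ near }i:\ f(x)\ne g(x)\}$. Summing over $i$,
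$$\Delta\ \le\ \mathbf E\,k(x)+2^m\,\mathbf E\big[k(x)\,1_{f(x)\ne g(x)}\big]. \tag{4}$$

It remains to bound $k$. Since $V(m,j)=2^{o(m)}$ and $d\,2^r\le4t$,
$$\mathbf E\,k(x)\le d\,V(m,j)\,2^{r-m}\le t^{-0.01+o(1)} .$$
Among any 400 active slots, each $P_i$ has at least $m-r-400j$ variables which belong to none of the other 399 slots. Therefore,
$$\mathrm{Prob}[k(x)\ge400]\le\big(d\,V(m,j)\,2^{r-m+400j}\big)^{400}\le t^{-4+o(1)} .$$
As $2^md\le4t^{3.2}$, inequality (4) yields $\Delta\le400\cdot2^m\mu(f+g)+o(1)$. By (2), $\mu(f+g)\ge\epsilon$. □

**Proof of Theorem 3.1.** In experiment 0, $f$ is $t$-sparse with probability at least $0.99$. In experiment 1, by Lemma 3.1, it is $\epsilon$-far from $t$-sparsity with probability at least $0.99$. The acceptance probabilities of a tester therefore differ by more than $0.3$.

A query point satisfies at most one candidate of each slot, so the value of $f$ there can be computed from a single guess. Lemma 2.1 now gives the bound $\Omega(R)$. □

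**Proof of Theorem 3.2.** Take $u=t$ and $m=\lfloor\log(\Delta/\epsilon)\rfloor$. Let the candidates of every slot be the $R=2^m$ points of $\{0,1\}^m$, and let $f$ be the indicator of the points held by the active slots. If at most $t$ slots are active, then $f$ is a $t$-term DNF.

Since $2^m\ge t^{2.5}$, with probability $1-o(1)$ the points held are at mutual distance at least 3. Suppose this is so, and that there are at least $t+\Delta$ of them. Consider any $t$-term DNF. At most $t$ of the points are covered by terms which accept a single point. Each remaining point is either wrongly rejected, or has a neighbor which is wrongly accepted. These errors are distinct, so their number is at least $\Delta\ge\epsilon2^m$. Lemma 2.1 gives the bound $\Omega(2^m)=\Omega(\sqrt t/\epsilon)$. □

**Remark 3.1.** Theorem 3.2 holds for arbitrarily small $\epsilon$. Thus DNF, unlike sparse polynomials, cannot be tested with $F(t)+O(1/\epsilon)$ queries for any function $F$. The introduction of [6] lists DNF among the classes admitting no lower bound of this kind. However, the variable reduction described there leaves a number of variables which grows with $\log(1/\epsilon)$, so the additive term it yields for DNF depends on $\epsilon$.

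## IV. LOWER BOUND FOR ONE-SIDED TESTERS

For $0<\rho<1$, let
$$\gamma(\rho)\triangleq\max\left\{\frac{H(\delta)}{1+\delta H(\eta)}\ :\ \delta,\eta\in[0,1],\quad\frac{\max\{\delta H(\eta),\,H((1-\eta)\delta)\}}{1+\delta H(\eta)}\le\rho\right\}. \tag{5}$$
This is the exponent of [12, Lemma 5.5]. It satisfies $\gamma(\rho)>\rho$ [12, Remark 5.2]. The choice $\delta=(3-\sqrt5)/2$, $\eta=1$ shows that
$$\gamma(\rho)\ \ge\ a\triangleq\log\frac{1+\sqrt5}2=0.69424\ldots\qquad\text{for }\rho\ge0.277 .$$

**Theorem 4.1.** *For fixed $\beta>0$, $\epsilon=t^{-\beta}$, $\rho=1/(1+\beta)$ and $n\ge\log(t/\epsilon)$,*
$$Q_1(n,t,\epsilon)\ge(t/\epsilon)^{\gamma(\rho)-o(1)} .$$

**Proof.** Let $(\delta,\eta)$ attain the maximum in (5), and fix $\theta>0$ with $(1-\theta)\gamma(\rho)>\rho$. Put
$$m=\left\lfloor\frac{(1-\theta)K}{1+\delta H(\eta)}\right\rfloor,\qquad r=\lfloor\min(\delta,\tfrac12)\,m\rfloor .$$
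We use the points of $\{0,1\}^m$ having $r$ zeros. Their number is
$$R=\binom mr=2^{(1-\theta)\gamma(\rho)K-o(K)}\ge t^{1+\Omega(1)} .$$

Let *layer $l$* consist of the $\binom m{r-l}$ monomials which miss exactly $r-l$ variables. The indicator of each of our points has $\binom rl$ monomials in layer $l$. Let $l^*$ be the largest $l\le r/2$ whose layer has size at least $m^2t$, and let $c=\binom r{l^*}$.

We have $c\le2^{\delta mH(\eta)}$. This is clear if $\eta\ge\frac12$. Otherwise, by (5), every layer $l\ge\eta r$ has size at most $t$, so that $l^*<\eta r$. It follows that
$$c\le t^{1-\theta},\qquad c\,2^m\le(t/\epsilon)^{1-\theta}. \tag{6}$$

*Few points give a sparse function.* This step is the count used in [12, Lemma 5.3]. If $l^*<\lfloor r/2\rfloor$, then layer $l^*+1$ has size less than $m^2t\le2^{(1-\Omega(1))m}$, so the sizes of the later layers decrease geometrically. For some $k=O(\log m)$, the layers beyond $l^*+k$ therefore contain at most $t/2$ monomials altogether. In the other layers, each indicator has at most $m^{k+1}c$ monomials. If $l^*=\lfloor r/2\rfloor$, each indicator has at most $mc$ monomials in all, and we take $k=0$. In both cases, the sum of at most
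$$d\triangleq\left\lfloor\frac t{2m^{k+1}c}\right\rfloor$$
indicators is $t$-sparse. By (6), $d\ge\epsilon2^m$.

*Slightly more points give a far function.* Let $f$ be the sum of the indicators of $D=\lceil3mt/c\rceil$ independent, uniformly chosen points with $r$ zeros. Fix a function $e$, and let $\Gamma$ be its set of monomials in layer $l^*$. We claim that
$$\mathrm{Prob}\big[\|f+e\|\le t\big]\le2^{-D}. \tag{7}$$
We may assume $|\Gamma|\le2Dc$, as otherwise the event is impossible.

Reveal the points one at a time. Call a point *fresh* if at least $0.9c$ of its monomials in layer $l^*$ belong neither to $\Gamma$ nor to an earlier point. By symmetry and Markov's inequality, given the past, a point fails to be fresh with probability at most $30Dc/(m^2t)\le2^{-20}$. Hence, except with probability $2^D\cdot2^{-20D/10}=2^{-D}$, at least $0.9D$ points are fresh.

In that case, at least $0.81Dc$ of the $Dc$ occurrences of monomials in the layer are first occurrences outside $\Gamma$. So at least $0.62Dc>t$ monomials outside $\Gamma$ occur exactly once. This proves (7).

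At most $2^{md}$ functions $e$ have fewer than $d$ ones, and $D\ge3md$. Thus, with probability $1-o(1)$, $f$ is $\epsilon$-far from $t$-sparsity.

*The tester finds few points.* Suppose a one-sided tester makes $Q\le Rd/(20D)$ queries. A query hits a given point, not found so far, with probability at most $2/R$. With probability at least $0.9$, the tester therefore finds at most $d$ of the $D$ points. The sum of their indicators is then $t$-sparse and consistent with all the answers, so the tester must accept. This is a contradiction.

We conclude that $Q_1>Rd/(20D)=R\cdot2^{-o(K)}$, and $\theta$ can be taken arbitrarily small. □

## V. A MATCHING ONE-SIDED TESTER

**Theorem 5.1.** *For fixed $\beta\ge1.881$, $\epsilon=t^{-\beta}$ and $n\ge\log(t/\epsilon)$, there is a polynomial-time one-sided tester making*
$$O(1/\epsilon)+n^{O(1)}\,(t/\epsilon)^a$$
*queries.*

Combining this with Theorem 4.1 and the bound $\Omega(1/\epsilon)$ of [5], we obtain:

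**Corollary 5.1.** *For fixed $\beta\ge1.881$ and $\log(t/\epsilon)\le n\le t^{o(1)}$,*
$$Q_1(n,t,t^{-\beta})=t^{\max\{\beta,\ a(1+\beta)\}+o(1)} .$$
*The two exponents meet at $\beta=a/(1-a)=2.2705\ldots$.*

The tester keeps a $t$-sparse hypothesis $h$ and corrects it until it obtains a proof that $f$ is not $t$-sparse. As in [4], errors are sought under a biased distribution. After finding an error, the tester explores the neighboring errors by a random walk. We show that whenever errors are expensive to find, the resulting correction is large, either in its number of monomials or in its measure.

Throughout this section,
$$p=\frac{\sqrt5-1}2,\qquad s=\frac1a,\qquad\nu=2p-1,\qquad N=(t/\epsilon)^a .$$
Thus $1-p=p^2$ and $p^s=\frac12$. The assumption on $\beta$ gives $t^2\le N$.

The random point $y^\uparrow$ is obtained from $y$ by changing each zero to one with probability $\nu$. The point $x^\downarrow$ is obtained from $x$ by changing each one to zero with probability $1-1/(2p)$. For $y\sim\mu$ and $x\sim\mu_p$, the pairs $(y,y^\uparrow)$ and $(x^\downarrow,x)$ have the same distribution.

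The proof of Theorem 5.1 rests on four lemmas. The first two compare the measures of a sparse polynomial under $\mu$ and $\mu_p$.

**Lemma 5.1.** *For $v\ge0$, let*
$$\phi(v)=\max\Big\{0.3,\ \frac1{1+(1+v)^s}\Big\},\qquad J(v)=2^{-H(\phi(v))}(1+v)^{s\phi(v)} .$$
*Then, for $0\le z\le1$,*
$$v^s+v^{s\nu}z^{1-\nu}+(1-z)J(v)\le(v+p)^s. \tag{8}$$

**Proof.** Let $\omega=s(1-\nu)=1.100\ldots$. We first show that $1+x^\omega\le(1+px)^s$ for $x\ge0$. Equality holds at 0 and at 1. The derivative of $\ln(1+x^\omega)-s\ln(1+px)$ has the sign of
$$\omega x^{\omega-1}-p(s-\omega)x^\omega-ps .$$
This expression is concave, is negative at 0, and vanishes at 1 with slope $\omega(ps-1)<0$. Its signs are therefore $-,+,-$, with the last change at 1. The inequality follows.

Put $J_1=p(v+p)^{s-1}$. Substituting $x=z^a/v$, and using the concavity of $(v+pz^a)^s$ in $z$, we get
$$v^s+v^{s\nu}z^{1-\nu}\le(v+pz^a)^s\le(v+p)^s-(1-z)J_1 .$$
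Hence (8) holds whenever $J\le J_1$.

Now $J(0)=J_1(0)=\frac12$. Since $\phi(v)$ minimizes $2^{-H(\phi)}(1+v)^{s\phi}$ over $[0.3,0.5]$,
$$\frac1s\,\frac d{dv}\ln\frac{J_1}J=\frac{1-a}{v+p}-\frac{\phi(v)}{1+v}. \tag{9}$$
This is positive when $\phi=0.3$. Otherwise $\phi\le1/(2+sv)$, and (9) is at least
$$\frac{-0.007+0.05v+0.44v^2}{(v+p)(1+v)(2+sv)} ,$$
which is positive for $v\ge0.1$. Since $J(\frac14)<0.58<J_1(\frac14)$, the case $v\ge\frac14$ is settled.

For $v\le\frac14$, the same bound gives $J\le(1+0.009v)J_1$. Put $\xi=v/(v+p)\le0.29$, so that $J_1=\frac12(1-\xi)^{1-s}$. The weighted arithmetic–geometric mean inequality gives $v^{s\nu}z^{1-\nu}\le J_1z+Cv^s$, where
$$C=\nu\Big(\frac{1-\nu}{J_1}\Big)^{(1-\nu)/\nu}\le0.94\,(1-\xi)^{1.4}\le1-\xi .$$
The left-hand side of (8) is thus at most $(2-\xi)v^s+(1+0.009v)J_1$. The right-hand side equals $J_1+v(v+p)^{s-1}$. It therefore suffices that
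$$(2-\xi)\xi^{s-1}+0.009p\le1 .$$
The first term increases on $[0,0.29]$ and is below $0.993$ at the right endpoint. □

**Lemma 5.2.** *Let $\|B\|\le c\le4t$ and $\Lambda=c^{0.51}\,2^{K^{2/3}}$. Let $A$ be a nonempty subset of $B$, and let $X$ be a set such that*
$$\mathrm{Prob}[\,y^\uparrow\in B\setminus X\,]\le1/\Lambda\qquad\text{for all }y\in A .$$
*Then*
$$\mu_p(X)^{1-1/K}\ \ge\ \tfrac12\big(\mu(A)/c\big)^a .$$

**Proof.** Given a positive function $F$ on the cube, we define recursively a random *lift* $x\in B$ of each $y\in B$.

Let $B_0,B_1$ and $F_0,F_1$ be the restrictions of $B$ and $F$ to the two values of the first variable. Put $B_2=B_0+B_1$ (over $GF(2)$) and $F_2=F_0+F_1$ (over the reals). Then $\|B_0\|+\|B_2\|=\|B\|$ and $\|B_1\|\le\|B\|$. Let
$$v=\mathbf E_{\mu_p}F_1\,/\,\mathbf E_{\mu_p}F_0,\qquad\phi=\phi(v).$$
For $y=(y_1,y')$, choose a branch $b$ as follows.

- If $y_1=1$, take $b=1$.
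- If $y_1=0$ and $B_1(y')=1$, take $b=1$ with probability $\nu$, and $b=0$ otherwise.
- If $y_1=0$ and $B_1(y')=0$, the step is called *blocked*. Take $b=2$ with probability $\phi$, and $b=0$ otherwise.

In every case $y'\in B_b$. Lift $y'$ to $x'$ using $(B_b,F_b)$. If $b<2$, set $x_1=b$. If $b=2$, let $x_1$ be the unique value with $B(x_1,x')=1$.

*Step 1.* Let $\Phi(y)=2^{\,s\,\mathbf E\log F(x)}$, the expectation being over the lift of $y$. We claim that
$$\sum_{y\in B}\mu(y)\Phi(y)\le\|B\|\,(\mathbf E_{\mu_p}F)^s. \tag{10}$$
This is trivial when $B=0$ or there are no variables. For the induction step, scale $F$ so that $\mathbf E_{\mu_p}F_0=1$. The right-hand side then equals $\|B\|(v+p)^s/2$.

Let $\Phi_b$ correspond to $(B_b,F_b)$. In the three cases above, $\Phi$ is at most $\Phi_1$, $\Phi_1^\nu\Phi_0^{1-\nu}$ and $\Phi_0^{1-\phi}\Phi_2^\phi$, respectively. Let $\tau=\|B_2\|/\|B\|$, and let $z\|B\|$ and $z'\|B\|$ be the integrals of $\Phi_0$ over $B_0\cap B_1$ and $B_0\setminus B_1$. By induction, $z+z'\le1-\tau$. By induction and Hölder's inequality, the left-hand side of (10) is at most
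$$\frac{\|B\|}2\Big(v^s+v^{s\nu}z^{1-\nu}+(z')^{1-\phi}\tau^\phi(1+v)^{s\phi}\Big).$$
Since $z'+\tau\le1-z$, the last term in parentheses is at most $(1-z)J(v)$. Lemma 5.1 now gives (10).

*Step 2.* We claim that the lift of each $y\in A$ lies in $X$ with probability at least $1-1/K$.

Associate with a run of the lifting a product $W$ over its blocked steps. The factor is $\phi/\nu$ if $b=2$, and $(1-\phi)/(1-2\nu)$ if $b=0$. After division by these factors, the two choices have weights $\nu$ and $1-2\nu$. Only the first can produce $x_1=1$, and together they weigh $1-\nu$. Hence, by induction,
$$\sum_{\text{runs ending at }x}\mathrm{Prob}[\text{run}]/W\ \le\ \mathrm{Prob}[y^\uparrow=x]. \tag{11}$$

Let $\Pi$ be the product of the probabilities of the choices made at blocked steps. Fix in advance, for every coordinate, the coin to be used if the step there is not blocked. At most $c$ runs then remain, since a blocked step divides the monomials between two nonzero polynomials. So $\Pi\ge1/(4Kc)$, except with probability $1/(4K)$. A run satisfying this has $O(K)$ blocked steps, because $0.3\le\phi\le0.5$.

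On that interval,
$$\phi\log\frac\phi\nu+(1-\phi)\log\frac{1-\phi}{1-2\nu}\le0.51\,H(\phi).$$
Indeed, the left-hand side is convex, and its values at the endpoints are below $0.389$ and $0.503$. Thus $\log W-0.51\log(1/\Pi)$ is a supermartingale, with bounded increments, along the blocked steps. Apply Azuma's inequality to the first $O(K)$ of these steps. Except with total probability $1/(2K)$, we get
$$W\le c^{0.51}\,2^{O(\sqrt{K\log K})}\le\Lambda/(2K).$$
The claim now follows from (11) and the assumption on $X$.

Step 2 holds for every $F$, so $X$ is nonempty. Take $F=1_X+\mu_p(X)$. Then $\Phi(y)\ge\mu_p(X)^{s/K}$ on $A$, and (10) gives
$$\mu(A)\,\mu_p(X)^{s/K}\le c\,(2\mu_p(X))^s .$$
Raising both sides to the power $a$ proves the lemma. □

We next describe how the hypothesis is maintained. The method is a variant of that of Schapire and Sellie [14], whose algorithm was first used for testing in [10].

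For a set $S$ of points, the matrix $[1_{M\subseteq y}]_{y,M\in S}$ is unitriangular. Hence there is a unique polynomial $h$, with monomials $x^M$, $M\in S$, which agrees with $f$ on $S$. Call $S$ *closed* if $h$ also agrees with $f$ at $y\cap y'$ for all $y,y'\in S$.

Let $\mathcal M_S(f)=[f(y\cap y')]_{y,y'\in S}$. Each monomial contributes a matrix of rank at most one, so
$$\mathrm{rank}\,\mathcal M_S(f)\le\|f\| .$$
Equality holds when all the monomials of $f$ come from $S$. A rank exceeding $t$ proves that $f$ is not $t$-sparse, and this is the tester's only reason for rejecting. The procedure *CORRECT* in Figure 1 is applied to a closed set $S$ and a point at which $h$ is wrong.

```
procedure CORRECT(x);
repeat
    while some y in S has x∩y ≠ x and h(x∩y) ≠ f(x∩y) do
        x ← x∩y;
    add x to S and recompute h;
    if rank M_S(f) > t then reject and halt;
    if S is closed then return;
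    x ← a smallest intersection of two points of S at which h ≠ f
forever;
```

*Figure 1: Correcting the hypothesis.*

**Lemma 5.3.** *Starting from $S=\emptyset$, any sequence of calls to CORRECT adds $O(nt)$ points and makes $O(n^3t^2)$ queries. On each return, $\|h\|\le t$. Moreover, if $S\subseteq S'$ are closed and have hypotheses $h$ and $h'$, then*
$$\|h+h'\|\le2\,|S'\setminus S| .$$

**Proof.** Suppose that a point $x$ of size $l$ is about to be added. Let $S_l$ consist of the points of $S$ of size at most $l$, and let $h_l$ be the part of $h$ of degree at most $l$.

Two distinct points of $S_l\cup\{x\}$ intersect in a point of size less than $l$. By the choice of $x$, the hypothesis is right at all these intersections. So the matrix of $f$ on $S_l$ is that of $h_l$, and its matrix on $S_l\cup\{x\}$ is that of $h_l$ with the monomial indexed by $x$ added. The rank of $\mathcal M_{S_l}(f)$ therefore increases by one. It never decreases, so at most $t+1$ points of each size are added. Each addition takes $O(n|S|)$ queries. For a closed set, $\|h\|=\mathrm{rank}\,\mathcal M_S(f)$.

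Finally, $\mathcal M_S(h+h')=0$. The monomials of $h+h'$ which come from $S$ contribute a matrix whose rank is their number. The remaining monomials, which come from $S'\setminus S$, cancel this matrix, so they are at least as numerous. □

We can now describe the tester. Put
$$\theta=n^{-5},\qquad\zeta=n^{-12},\qquad T=\lceil n^{12}(t/\epsilon)^{0.32}\rceil .$$
The tester works in rounds. Let $h_0$ be the hypothesis at the start of a round, let $U=f+h_0$ be its set of errors, and let $w=\mu(U)$.

*Choosing a seed.* With probability $\frac12$, draw a uniform point, which is the *seed* if it lies in $U$. Otherwise draw $x\sim\mu_p$. If $x\in U$, draw $T$ independent copies of $x^\downarrow$. The seed is the first of them in $U$, or $x$ itself if there is none. A round without a seed ends after one query.

*Exploring.* An *exploration* from a point of $U$ is the following walk. Before each step, stop with probability $1/T$. In a step from $y$, draw $(y^\uparrow)^\downarrow$ and move there if it lies in $U$. Upon stopping at $y$, output $y$ together with $T$ independent copies of $y^\uparrow$.

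*Correcting.* Given a seed $\sigma$, call *CORRECT*$(\sigma)$. Then repeat the following check until it is passed $n^7$ times in succession.

1. Take the output of a new exploration from $\sigma$.
2. Draw $\lceil t/\epsilon\rceil$ uniform points, without querying them, and take the first, if any, at which $h\ne h_0$.
3. Query the points taken. If $h$ is wrong at one of them, the check fails and *CORRECT* is called on that point.

The *correction* made in the round is $B=h_0+h$. The *score* of a polynomial $B$ is
$$\max\{\|B\|/t,\ \mu(B)/w\}.$$
We say that $B$ is *$\theta$-faithful at $\sigma$* if, with probability at least $1-\theta$, it agrees with $U$ on the whole output of an exploration from $\sigma$. The next lemma assumes nothing about the structure of $U$.

**Lemma 5.4.** *If $w\ge\epsilon$, then one of the following holds.*

*(a) With probability at least $\epsilon/4$, there is a seed, and every polynomial which is $\theta$-faithful at it has score greater than 2.*

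*(b) For some $G\le2$, with probability at least $\zeta/(2GN)$, there is a seed, and every polynomial which is $\theta$-faithful at it has score at least $G$.*

**Proof.** Let $\lambda$ be the uniform distribution on $U$. Let $G(\sigma)\ge1/t$ be the least score of a polynomial which is $2\theta$-faithful at $\sigma$, and let $B_\sigma$ attain it.

If $G(\sigma)>2$ on at least half of $U$, then (a) holds. Otherwise there is a $G\in[1/t,2]$ for which
$$Y=\{\sigma:\ G\le G(\sigma)<2G\}$$
satisfies $\lambda(Y)\ge1/(4n)$.

Let $Y^+\supseteq Y$ be the set of points from which the walk visits $Y$ with probability at least $\frac12$. The walk is memoryless, so a polynomial which is $\theta$-faithful at a point of $Y^+$ is $2\theta$-faithful at some point of $Y$. Its score is then at least $G$. It thus suffices to bound the probability of a seed in $Y^+$.

If $Gt\ge(t/\epsilon)^{1-a}$, the uniform draw alone gives probability at least $\epsilon/(8n)\ge1/(8nGN)$. Assume therefore that $Gt<(t/\epsilon)^{1-a}$. Let $\Lambda$ be as in Lemma 5.2, with $c=2Gt$, and put
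$$\kappa=Gw^{1-a}t^a,\qquad e_0=\kappa/\Lambda .$$
Since $1.02(1-a)<0.32$, we have $T\ge2\Lambda$ and $T\ge\Lambda^2/(\zeta\kappa)$.

Suppose, to the contrary, that the biased draw yields a seed in $Y^+$ with conditional probability less than $\zeta/(GN)\le\zeta w/\kappa$. We shall construct sets which violate Lemma 5.2.

*Step 1: Where $y^\uparrow$ meets $U$.* Define
$$e(x)=\mathrm{Prob}[x^\downarrow\in Y^+],\qquad e'(x)=\mathrm{Prob}[x^\downarrow\in U\setminus Y^+].$$
Partition $U$ into three sets:
$$X_1=\{e'\ge e_0\},\qquad X_2=\{e'<e_0,\ e<e_0\},\qquad X_3=\{e'<e_0\le e\}.$$
A point $x\in X_2\cup X_3$ yields a seed in $Y^+$ with probability at least $\frac14\min\{1,e(x)/e_0\}$. Our assumption therefore implies
$$\mu_p(X_3)\le\frac{4\zeta w}\kappa,\qquad\sum_{y\in Y}\lambda(y)\,\mathrm{Prob}[y^\uparrow\in X_2]\le\frac{4\zeta}\Lambda. \tag{12}$$

Let $P$ be the transition matrix of one step of the walk; it is symmetric. Let $r(y)$ be the probability of visiting $Y$ from $y$. Outside $Y$ we have $r=(1-1/T)Pr$. Since $\sum_y\lambda(y)(r-Pr)(y)=0$, it follows that $\sum_{y\in Y}\lambda(y)(1-Pr(y))\le1/T$. Also $1-Pr(y)\ge\frac12P(y,U\setminus Y^+)$. Hence
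$$\sum_{y\in Y}\lambda(y)\,\mathrm{Prob}[y^\uparrow\in X_1]\le\frac2{Te_0}\le\frac{2\zeta}\Lambda. \tag{13}$$

*Step 2: A level set of the walk.* Let $\pi_\sigma$ be the distribution of the point at which the walk from $\sigma$ stops, and put $v_\sigma=\pi_\sigma/\lambda$. Draw $\sigma\sim\lambda$ and $y\sim\pi_\sigma$. The matrix $[\pi_\sigma(y)]$ is symmetric, stochastic and positive definite. So $y\sim\lambda$, and
$$\mathrm{Prob}[\sigma\in Y,\ y\in Y]\ge\lambda(Y)^2\ge1/(16n^2).$$
By faithfulness, except with probability $6\theta$,
$$y\in B_\sigma\qquad\text{and}\qquad\mathrm{Prob}[y^\uparrow\in B_\sigma\setminus U]\le1/T. \tag{14}$$
For $\sigma\in Y$ we have $\mu(B_\sigma)\le2Gw$. Hence the event that $y\in B_\sigma$ and $v_\sigma(y)<\theta/G$ has probability at most $2\theta$.

Since $v_\sigma\le2^n$, at most $3n$ dyadic ranges remain for $v_\sigma(y)$. So there is a value $v_0=2^l\theta/G$, with $l\ge0$, for which the event
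$$\mathcal E:\qquad\sigma,y\in Y,\qquad(14)\text{ holds},\qquad v_0\le v_\sigma(y)<2v_0$$
has probability at least $1/(100n^3)$.

Let $C_\sigma=\{y':v_\sigma(y')\ge v_0/2\}$. We bound the flow out of this set by the argument of Andersen and Chung [1]. The identity $\pi_\sigma=\frac1T1_\sigma+(1-\frac1T)\pi_\sigma P$ gives
$$\sum_{y\in C_\sigma,\ y'\notin C_\sigma}P(y,y')\big(\pi_\sigma(y)-\pi_\sigma(y')\big)=\pi_\sigma(C_\sigma)-(\pi_\sigma P)(C_\sigma)\le2/T .$$
All the summands are nonnegative, and $\pi_\sigma(y')\le\pi_\sigma(y)/2$ when $v_\sigma(y)\ge v_0$. Therefore,
$$\sum_{y:\ v_\sigma(y)\ge v_0}\pi_\sigma(y)\,P(y,U\setminus C_\sigma)\le4/T. \tag{15}$$

*Step 3: Dividing $X_3$ among the starting points.* Let
$$X_\sigma=\big\{x\in X_3:\ \mathrm{Prob}[x^\downarrow\in Y^+\cap C_\sigma]\ge e(x)/2\big\}.$$
For each $y'\in U$ we have $\mathbf E_\sigma v_\sigma(y')=1$, so $\mathrm{Prob}_\sigma[y'\in C_\sigma]\le2/v_0$. Thus $\mathrm{Prob}_\sigma[x\in X_\sigma]\le4/v_0$, and by (12),
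$$\mathbf E_\sigma\,\mu_p(X_\sigma)\le16\,\zeta w/(\kappa v_0). \tag{16}$$

If $x\in X_3\setminus X_\sigma$, then $x^\downarrow\in U\setminus C_\sigma$ with probability at least $e_0/2$. Combining this with (12), (13) and (15),
$$\mathbf E\big[1_{\mathcal E}\cdot\mathrm{Prob}[y^\uparrow\in U\setminus X_\sigma]\big]\le\frac{4\zeta}\Lambda+\frac{2\zeta}\Lambda+\frac8{Te_0}\le\frac{14\zeta}\Lambda .$$

Let $A_\sigma$ consist of those $y$ for which $\mathcal E$ holds and $\mathrm{Prob}[y^\uparrow\in U\setminus X_\sigma]\le1/(2\Lambda)$. By Markov's inequality,
$$\mathbf E_\sigma\,\pi_\sigma(A_\sigma)\ge1/(100n^3)-28\zeta\ge2n^{-4}.$$
So $\pi_\sigma(A_\sigma)\ge n^{-4}$ with probability at least $n^{-4}$. In view of (16), some such $\sigma$ also satisfies
$$\mu_p(X_\sigma)\le\frac{n^5\zeta w}{\kappa v_0}=n^{-2}\,(w/t)^a\,2^{-l}.$$
For this $\sigma$,
$$\mu(A_\sigma)\ge\frac{w\,n^{-4}}{2v_0}\ge wG\,2^{-l}.$$

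By (14), Lemma 5.2 applies to $B_\sigma$, $A_\sigma$ and $X_\sigma$. It gives
$$\big(n^{-2}(w/t)^a2^{-l}\big)^{1-1/K}\ \ge\ \tfrac14\,(w/t)^a\,2^{-al}.$$
Since $w/t\ge2^{-K}$, the left-hand side is at most $(2/n)(w/t)^a2^{-al}$. This is a contradiction. □

**Proof of Theorem 5.1.** A $t$-sparse function is never rejected. Let $f$ be $\epsilon$-far from $t$-sparsity. By Lemma 5.3, every round then starts with $w\ge\epsilon$.

Call it a *mishap* if a round ends with a hypothesis which fails the check with probability greater than $\theta$. Only $O(nt)$ hypotheses are ever checked, so a mishap occurs with probability $O(nt)\,e^{-n^2}=o(1)$.

In a completed round with a seed and no mishap, the correction $B$ is $\theta$-faithful at the seed, and $\|B\|\le2t$. By the second item of the check, either $\mu(B)<\epsilon/t$ or $\mu(B\setminus U)\le\mu(B)/4$. Hence the score of $B$ is at most 2. Moreover, the new error $w'$ satisfies $w'\le w-\mu(B)/2+2\epsilon/t$, so that
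$$\ln w'\le\ln w-\frac{\mu(B)}{2w}+\frac2t .$$
There are $O(nt)$ rounds with a seed, and $\epsilon\le w\le1$ throughout. The ratios $\mu(B)/w$ therefore sum to $O(n)$. By Lemma 5.3, so do the ratios $\|B\|/t$. The total score is thus $O(n)$.

Stop the process at rejection or at the first mishap, and credit that round with a score of 2. A round in case (a) of Lemma 5.4 stops the process with probability at least $\epsilon/4$. A round in case (b) has expected score at least $\zeta/(2N)$. The expected number of rounds is therefore $O(1/\epsilon+n^{13}N)$.

Apart from one query per round, the tester spends $O(n^3t^2)$ queries in *CORRECT*, and an expected $O(n^8tT)$ on seeds and checks. Since $t\le\sqrt N$ and $0.32<a/2$, both quantities are at most $n^{O(1)}N$.

Finally, let the tester accept once its number of queries or its running time exceeds 100 times the bound on the corresponding expectation. It remains one-sided, and it rejects $f$ with probability at least $2/3$. □

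The exact two-sided exponent remains open, as does the one-sided exponent for $\beta<1.881$. It also remains open whether the factor $n^{O(1)}$ can be removed from Theorem 5.1 while keeping the error one-sided.

## REFERENCES

[1] R. Andersen, F. Chung, *Detecting sharp drops in PageRank and a simplified local partitioning algorithm*, TAMC, 2007.

[2] E. Blais, J. Brody, K. Matulef, *Property testing lower bounds via communication complexity*, Computational Complexity, Vol. 21, 2012.

[3] N.H. Bshouty, *Almost optimal testers for concise representations*, arXiv:1904.09958, 2019.

[4] N.H. Bshouty, *Almost optimal proper learning and testing polynomials*, LATIN, 2022; arXiv:2202.03207.

[5] N.H. Bshouty, O. Goldreich, *On properties that are non-trivial to test*, Electronic Colloquium on Computational Complexity, 2022.

[6] N.H. Bshouty, G. Haddad, *Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold*, arXiv:2604.05615, 2026.

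[7] R. Canetti, G. Even, O. Goldreich, *Lower bounds for sampling algorithms for estimating the average*, Inform. Process. Lett., Vol. 53, 1995.

[8] S. Chakraborty, D. García-Soriano, A. Matsliah, *Efficient sample extractors for juntas with applications*, ICALP, 2011.

[9] I. Diakonikolas, H.K. Lee, K. Matulef, K. Onak, R. Rubinfeld, R.A. Servedio, A. Wan, *Testing for concise representations*, FOCS, 2007.

[10] I. Diakonikolas, H.K. Lee, K. Matulef, R.A. Servedio, A. Wan, *Efficiently testing sparse GF(2) polynomials*, ICALP, 2008; arXiv:0805.1765.

[11] N. Nisan, A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci., Vol. 49, 1994.

[12] R.M. Roth, G.M. Benedek, *Interpolation and approximation of sparse multivariate polynomials over GF(2)*, SIAM J. Comput., Vol. 20, 1991.

[13] M. Sağlam, *Near log-convexity of measured heat in (discrete) time and consequences*, FOCS, 2018.

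[14] R.E. Schapire, L.M. Sellie, *Learning sparse multivariate polynomials over a field with queries and counterexamples*, COLT, 1993, pp. 17–26.
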